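# A Short Proof of the $n^{-1}$ Rate for Liang's Empirical Bayes Estimator of a Binomial Parameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (1989) used three successive isotonic regressions to build a monotone empirical Bayes estimator of a binomial parameter. For a fixed even number of trials and a fixed prior symmetric about $1/2$, he showed that its excess Bayes risk after $n$ past observations is $O(n^{-1})$. We give a short, self-contained proof for the same estimator under the same assumptions, with an explicit constant depending on the prior and the number of trials. The proof consists of one deterministic inequality and the variance of a sample proportion.

*Key Words and Phrases:* binomial distribution, empirical Bayes, isotonic regression, maximum norm, rate of convergence, symmetric prior.

## 1. INTRODUCTION

Let a success probability $P$ be drawn from a prior $G$ on $[0,1]$, and, given $P=p$, let $Y$ be binomial with parameters $N$ and $p$. For $y=0,\ldots,N$, put

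$$h(y)=\int_0^1p^y(1-p)^{N-y}\,dG(p),\qquad w(y)=\int_0^1p^{y+1}(1-p)^{N-y}\,dG(p).$$

The Bayes risk under squared error loss is minimized by the posterior mean

$$\varphi_G(y)=w(y)/h(y), \tag{1.1}$$

defined wherever $h(y)>0$. We write $r(G)$ for the minimum.

In the empirical Bayes problem $G$ is unknown, but $n$ independent copies of $Y$ have been observed. Robbins (1956, 1964) noted that the law of $Y$ does not in general determine $\varphi_G$, so no procedure approaches $r(G)$ for every prior. Liang (1984) and Gupta and Liang (1986) observed that symmetry of $G$ about $1/2$ can remove this obstacle. For symmetric $G$ and even $N$, Liang (1989, Theorem 3.1) then proved that a certain monotone estimator $\varphi_n^*$ has excess risk $O(n^{-1})$.

Liang's proof, the only one we know of, works with tail probabilities. It traces upward and downward deviations of $\varphi_n^*$ back through the construction, applies a union bound and the inequality of Hoeffding (1963), and integrates the resulting tails. The event that an estimated denominator vanishes is characterized and bounded separately.

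We show that all of these steps can be omitted. After multiplication by the *true* denominator $h$, the error of the estimated ratio is, up to signs, a convex combination of two errors in the estimate of $w$. This holds even where the estimated denominator is zero. The error of $\varphi_n^*$ is therefore bounded, sample by sample, by a multiple of the error of the empirical frequencies.

The tools are familiar. Bounding the error of a bounded ratio through its numerator and denominator is a standard empirical Bayes device; see Singh (1979). Jana, Polyanskiy and Wu (2022) use a deterministic reduction of excess risk to the error in the marginal law for the Poisson model. The error-reducing property of isotonic regression in Lemma 2.2 is also known; see Robertson, Wright and Dykstra (1988), Jankowski and Wellner (2009) and Yang and Barber (2019). What we add is the simpler route to Liang's theorem. None of these results is assumed below.

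## 2. CONSTRUCTION OF THE EMPIRICAL BAYES ESTIMATOR

The past observations $Y_1,\ldots,Y_n$ are independent copies of $Y$, independent of $(P,Y)$. Liang's assumption is in force throughout.

**Assumption A.** $N=2m$ for a positive integer $m$, and $P$ has the same distribution as $1-P$.

Then $(P,Y)$ and $(1-P,N-Y)$ have the same law. Hence $h(y)=h(N-y)$, and $\varphi_G(y)=1-\varphi_G(N-y)$ wherever $h(y)>0$. We may thus work on $S=\{m,\ldots,N\}$. For a function $u$ on $S$, let $\|u\|=\max_{x\in S}|u(x)|$ and

$$(Bu)(m)=2u(m),\qquad (Bu)(x)=u(x)+u(x-1)\quad (m<x\le N).$$

Solving these equations successively gives

$$(B^{-1}u)(x)=\sum_{z=m+1}^{x}(-1)^{x-z}u(z)+(-1)^{x-m}\,\frac{u(m)}2, \tag{2.1}$$

and therefore

$$\|B^{-1}u\|\le \left(m+\tfrac12\right)\|u\|. \tag{2.2}$$

The facts in the first lemma are stated by Liang (1989). A single use of the Cauchy–Schwarz inequality yields all three monotonicity properties.

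**Lemma 2.1.** Under Assumption A, $h=Bw$ on $S$. If $h(m)>0$, then $w$, $h$ and $\varphi_G$ are nondecreasing on $S$.

*Proof:* Adding the integrands gives $h(x)=w(x)+w(x-1)$, and symmetry gives $w(m-1)=w(m)$. Thus $h=Bw$.

If $h(m)>0$, then $G$ puts mass on $(0,1)$, so $w>0$. By the Cauchy–Schwarz inequality, $w(x)^2\le w(x-1)w(x+1)$ for $m\le x<N$. The ratio $\rho(x)=w(x)/w(x-1)$ is therefore nondecreasing on $S$, starting from $\rho(m)=1$. It follows that $w$, $h=Bw$ and $\varphi_G=\rho/(1+\rho)$ are nondecreasing. □

Let $\operatorname{iso}(u)$ be the isotonic regression of $u$ with equal weights, that is, the nondecreasing function $v$ on $S$ minimizing $\sum_{x\in S}(v(x)-u(x))^2$.

**Lemma 2.2.** (a) If $u\ge0$, then $\operatorname{iso}(u)\ge0$.

(b) If $g$ is nondecreasing on $S$, then $\|\operatorname{iso}(u)-g\|\le\|u-g\|$ for every $u$.

*Proof:* Put $v=\operatorname{iso}(u)$ and fix $x\in S$. Let $a$ and $b$ be the first and last points at which $v$ equals $v(x)$. Lowering $v(a)$ slightly, or raising $v(b)$ slightly, keeps $v$ nondecreasing. Neither change can reduce the sum of squares, so $u(b)\le v(x)\le u(a)$. This gives (a). Since $g(a)\le g(x)\le g(b)$, it also gives

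$$u(b)-g(b)\le v(x)-g(x)\le u(a)-g(a),$$

which proves (b). □

We now recall Liang's estimator. The folded observation $Z_j=\max(Y_j,N-Y_j)$ takes the value $x\in S$ with probability $q(x)=c_xh(x)$, where $c_m=\binom Nm$ and $c_x=2\binom Nx$ for $x>m$. An unbiased estimator of $h(x)$ is thus

$$h_n(x)=\frac{\#\{j\le n: Z_j=x\}}{n\,c_x}.$$

On $S$, define in turn

$$\tilde h_n=\operatorname{iso}(h_n),\qquad \tilde w_n=B^{-1}\tilde h_n,\qquad w_n^*=\operatorname{iso}(\tilde w_n),\qquad \varphi_n=\frac{w_n^*}{Bw_n^*},\qquad \varphi_n^*=\operatorname{iso}(\varphi_n),$$

with $\varphi_n(x)=1/2$ where the denominator is zero. For $0\le y<m$, set $\varphi_n^*(y)=1-\varphi_n^*(N-y)$.

The function $\tilde h_n$ is nondecreasing and, by Lemma 2.2(a), nonnegative. Read from $z=x$ downward, the sum (2.1) for $\tilde w_n(x)$ therefore starts with a nonnegative term and alternates in sign with terms of nonincreasing size. Hence $\tilde w_n\ge0$. Lemma 2.2(a) now gives $0\le w_n^*\le Bw_n^*$, so

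$$0\le\varphi_n\le1\qquad\text{and}\qquad \varphi_n\cdot Bw_n^*=w_n^* \tag{2.3}$$

at every point of $S$, including those where $Bw_n^*$ vanishes.

## 3. ASYMPTOTIC OPTIMALITY

Let $r(G,\varphi_n^*)$ be the Bayes risk of $\varphi_n^*$ given the past observations. Since $\varphi_G(Y)=E[P\mid Y,Y_1,\ldots,Y_n]$, the excess risk is

$$Er(G,\varphi_n^*)-r(G)=E\big[(\varphi_n^*(Y)-\varphi_G(Y))^2\big]. \tag{3.1}$$

We bound it by means of a deterministic inequality.

**Lemma 3.1.** Under Assumption A, if $h(m)>0$, then for every sample

$$\|\varphi_n^*-\varphi_G\|\le\frac{N+1}{2h(m)}\,\|h_n-h\|.$$

*Proof:* Put $e=w_n^*-w$. By (1.1), the identity $h=Bw$ and (2.3),

$$h\cdot(\varphi_n-\varphi_G)=\varphi_n\cdot Bw-w=e-\varphi_n\cdot Be.$$

At $x\in S$ the right side equals

$$(1-\varphi_n(x))\,e(x)-\varphi_n(x)\,e(x-1),$$

where $e(m-1)$ is read as $e(m)$. Its absolute value is at most $\|e\|$, because $0\le\varphi_n\le1$. As $h\ge h(m)$ on $S$ by Lemma 2.1, we obtain

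$$h(m)\,\|\varphi_n-\varphi_G\|\le\|w_n^*-w\|. \tag{3.2}$$

By Lemma 2.1, we may apply Lemma 2.2(b) with $g=\varphi_G$, $g=w$ and $g=h$. Together with (3.2) and (2.2), this gives

$$h(m)\,\|\varphi_n^*-\varphi_G\|\le\|w_n^*-w\|\le\|\tilde w_n-w\|=\|B^{-1}(\tilde h_n-h)\|\le\left(m+\tfrac12\right)\|h_n-h\|.\qquad\square$$

Liang's theorem follows, with an explicit constant.

**Theorem 3.1.** Under Assumption A, $Er(G,\varphi_n^*)-r(G)=O(n^{-1})$ for each fixed $N$ and $G$. More precisely, for every $n\ge1$,

$$0\le Er(G,\varphi_n^*)-r(G)\le\frac{(N+1)^2}{16\,h(N/2)^2\,n}\qquad\text{if }h(N/2)>0,$$

and the excess risk is zero if $h(N/2)=0$.

*Proof:* Suppose $h(m)>0$. Each $c_xh_n(x)$ is a sample proportion with mean $q(x)$, and $c_x\ge2$. Hence

$$E\|h_n-h\|^2\le\sum_{x\in S}\operatorname{Var}h_n(x)=\sum_{x\in S}\frac{q(x)(1-q(x))}{n\,c_x^2}\le\frac1{4n}.$$

The error $|\varphi_n^*-\varphi_G|$ is the same at $y$ and at $N-y$, so (3.1) is at most $E\|\varphi_n^*-\varphi_G\|^2$. Lemma 3.1 gives the stated bound.

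If $h(m)=0$, then $G$ has mass $1/2$ at each of $0$ and $1$. Almost surely, $Y=NP$ and $h_n=(0,\ldots,0,\tfrac12)$. This vector is fixed by both $\operatorname{iso}$ and $B$, so $\varphi_n^*=\varphi_n=(\tfrac12,\ldots,\tfrac12,1)$ on $S$. Thus $\varphi_n^*(N)=1$ and $\varphi_n^*(0)=0$. Consequently $\varphi_n^*(Y)=P$ almost surely, and both risks vanish. □

## BIBLIOGRAPHY

Gupta, S.S. and Liang, T. (1986). Empirical Bayes rules for selecting good binomial populations. *Adaptive Statistical Procedures and Related Topics* (Ed. J. Van Ryzin), IMS Lecture Notes–Monograph Series, **8**, 110–128.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.

Jankowski, H.K. and Wellner, J.A. (2009). Estimation of a discrete monotone distribution. *Electron. J. Statist.*, **3**, 1567–1605. arXiv:0910.3221.

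Liang, T. (1984). Some contributions to empirical Bayes, sequential and locally optimal subset selection rules. Ph.D. Dissertation, Department of Statistics, Purdue University.

Liang, T. (1989). Empirical Bayes estimation of binomial parameter with symmetric priors. Technical Report #89–13, Department of Statistics, Purdue University.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 157–163.

Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.*, **35**, 1–20.

Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). *Order Restricted Statistical Inference.* Wiley, New York.

Singh, R.S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.*, **7**, 890–902.

Yang, F. and Barber, R.F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.*, **13**, 646–677. arXiv:1706.01852.
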